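# Minimax inference for the threshold effect in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the threshold effect in a high-dimensional threshold regression can be estimated more accurately than the two slope vectors whose difference it is. It can, provided that the second moments of the covariates vary smoothly with the threshold variable. We determine the minimax rates, including logarithmic factors, for estimating the effect, for one of its coordinates, and for detecting it. As the baseline coefficients become denser, the rate for one coordinate moves from $n^{-1/2}$ through two intermediate phases to the rate of a regression discontinuity design. At that point the slopes themselves cannot be estimated consistently. A locally debiased estimator gives uniformly valid normal confidence intervals without sparsity of the baseline coefficients or of the inverse Gram matrix.

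*Keywords:* Debiased Lasso, Minimax rate, Non-sparse regression, Regression discontinuity.

*JEL classification:* C12, C14, C24, C55.

## 1. Introduction

Users of threshold regression (Hansen, 2000) often care less about the coefficients within a regime than about how they change across regimes. In a study of neighborhood tipping, for example, the question is which relationships differ on the two sides of the tipping point. The model is

$$
Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where $X_i\in\mathbb R^p$, the threshold $\tau_0$ is unknown, and $\delta_0$ is the threshold effect. Let $s$ and $k$ bound the numbers of nonzero entries of $\beta_0$ and $\delta_0$, and put $\ell=\log(pn)$.

Building on Lee, Seo and Shin (2016), Li and Yan (2024) obtain root-$n$ confidence intervals in (1.1). They require $s^2\ell=o(\sqrt n)$ and sparse rows of the inverse Gram matrix. They let $X_i$ depend on $Q_i$, but assume that $\Sigma(q)=E[X_iX_i'\mid Q_i=q]$ is continuous near the threshold. In their model, then, the regression jumps while the design does not. Their estimator corrects regularization bias separately in each regime. If the design is nearly the same on both sides of the threshold, should the two biases not cancel in $\delta_0$?

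Our main result determines how much can be gained from this cancellation. Table 1 gives the leading case.

**Table 1.** Minimax rates when $\Sigma(\cdot)$ is $\gamma$-Hölder with a fixed constant, $k\ell\lesssim\sqrt n$, and the effect is zero or bounded away from zero.

| Baseline sparsity | One slope $\beta_0^{(1)}$ | One threshold effect $\delta_0^{(1)}$ |
|---|---|---|
| $s\ell\le n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/2}\le s\ell\le n^{(2\gamma+1)/(4\gamma+1)}$ | $s\ell/n$ | $s\ell/n$ |
| $n^{(2\gamma+1)/(4\gamma+1)}\le s\ell\le n$ | $s\ell/n$ | $n^{-1/2}(s\ell)^{1/(4\gamma+2)}$ |
| $s\ell\ge n$, including $s=p$ | $1$ | $n^{-\gamma/(2\gamma+1)}$ |

Smoothness does not enlarge the root-$n$ region, and it never helps with the slopes. Beyond a second boundary, however, it helps greatly with their difference. For $\gamma=2$ and unrestricted $\beta_0$, the slope cannot be estimated consistently, while its change can be estimated at rate $n^{-2/5}$.

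We obtain the rate for every $k=o(n/\ell)$ and every bounded Hölder constant, down to designs that do not depend on $Q_i$. We also show that admitting arbitrarily weak effects changes the rate by a logarithmic factor.

The method starts from a preliminary estimate $\widehat\beta$. For a fresh observation,

$$
E[X(Y-X'\widehat\beta)\mid Q=q]=\Sigma(q)(\beta_0-\widehat\beta)+\Sigma(q)\delta_0\mathbf 1\{q<\tau_0\}. \tag{1.2}
$$

The first term is both small and smooth, so a local comparison across the threshold removes most of it. The same debiasing vector must be used on both sides, and it must invert $\Sigma(\tau_0)$ out of sample. We construct such a vector in one pass through the data, with no sparsity assumption on the inverse.

Three lines of work are closest to ours.

- Cai and Guo (2017) establish the rate $n^{-1/2}+s\ell/n$ for one coefficient of a linear model. This is the middle column of Table 1. Our lower bounds extend their construction to covariances that vary with $q$.
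- Gao and Wang (2022), Cho, Kley and Li (2024), and Cho and Li (2025) treat sparse changes in non-sparse regressions. Their design covariance is constant, so the first term of (1.2) cancels exactly. The confidence intervals of Cho, Kley and Li also require an approximately sparse inverse covariance. For independent data we remove that requirement, and we determine how their rates deteriorate once the design varies.
- Yu and Phillips (2018) show, in fixed dimension, that threshold effects can be estimated at nonparametric rates under smooth endogeneity. Regularization error plays a similar role in (1.2). The last entry of Table 1 is the regression discontinuity rate of Porter (2003), although (1.1) is linear in each regime and exogenous.

Section 2 introduces the preliminary estimators and their oracle inequalities. Section 3 develops the debiased estimator, its optimality, and a test. Section 4 concludes. The appendix contains all proofs.

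### Notation

We write $|x|_q$ for vector norms, $x^{(j)}$ for a coordinate, $e_j$ for a coordinate vector, and $\|G\|$ for the spectral norm. With maxima taken over $m$-sparse unit vectors $a$ and $b$, let

$$
|x|_{(m)}=\max_a a'x,\qquad \|G\|_{(m)}=\max_{a,b}a'Gb,\qquad \mathcal C_m=\{v:|v|_1\le2\sqrt m\,|v|_2\}.
$$

The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities $\gamma,L,t_0,t_1,\epsilon_0,\alpha$ below. Each occurrence of $A$ is a tuning constant, chosen sufficiently large given the preceding choices. All statements are for sufficiently large $n$. "With high probability" means with probability tending to one uniformly over the class considered.

## 2. The Preliminary Estimators and Oracle Inequalities

### 2.1 Model Classes

Fix $\gamma>0$, $L\ge2$, $\epsilon_0>0$, and $\mathbb T=[t_0,t_1]$ with $0<t_0<t_1<1$. The quantities $p$, $s$, $k$ and $R\in[0,L]$ may depend on $n$. Set

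$$
K=\frac{k\ell}{n},\qquad S=\min\Big\{\frac{s\ell}{n},1\Big\},\qquad \nu=\frac{\gamma}{2\gamma+1}.
$$

**Assumption 1.** The observations are i.i.d. and satisfy (1.1).

(i) $Q\sim\mathrm{Unif}[0,1]$, $\tau_0\in\mathbb T$, and $E[U\mid X,Q]=0$.

(ii) $E[e^{U^2/L^2}\mid X,Q]\le2$, and $E[e^{(a'X)^2/L^2}\mid Q]\le2$ for every unit vector $a$. Also $\Sigma(q)\succeq I/L$ for every $q$.

(iii) $|\beta_0|_0\le s$, $|\delta_0|_0\le k$, $|\beta_0|_2\le L$, and $|\delta_0|_2\le L$.

**Assumption 2 (Smooth design).** The function $\Sigma(\cdot)$ has Hölder constant at most $R$. That is, for each $t\in[0,1]$ there is a matrix polynomial $\Pi_t$ of degree less than $\gamma$ such that $\|\Sigma(q)-\Pi_t(q)\|\le R|q-t|^\gamma$ for all $q\in[0,1]$.

**Assumption 3 (Dimensions).** (i) $3\le k\le s\le p$ and $K\to0$. (ii) $p\ge\max\{\min(s,n)^{2+\epsilon_0},n^{\epsilon_0}\}$.

Assumption 1 permits heteroskedasticity, and the choice $s=p$ places no sparsity restriction on $\beta_0$. Its tail and eigenvalue conditions are stronger than those of Li and Yan (2024). In particular, the regressors cannot include both a constant and $Q$.

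Assumption 2 is a quantitative, spectral-norm version of their continuity condition. It holds with $R=0$ when $X$ is independent of $Q$. It holds with bounded $R$ when $X=\mu(Q)+V$, where $\mu$ has bounded derivatives of orders $0,\dots,\lceil\gamma\rceil$ and $V$ is centered and independent of $Q$.

Assumption 3 is maintained throughout. Part (ii) is used only for lower bounds.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2. Let $\mathcal P^\circ$ be the subclass on which $\delta_0=0$ or $|\delta_0|_2\ge1/L$. It corresponds to the union of the no-threshold and fixed-threshold classes of Li and Yan.

Fix $\alpha\in(0,1/4]$. The minimax error for a parameter $\theta$ is

$$
\mathcal R(\theta,\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P(|\widehat\theta-\theta|_2>r)\le\alpha\ \text{ for some estimator }\widehat\theta\Big\}.
$$

For scalar $\theta$, this is the half-length of the shortest uniformly valid confidence interval of fixed length.

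Our rates are expressed through

$$
\varphi(x,y)=\sqrt x+x^{\nu}y^{1-2\nu},\qquad h^*(x,y)=\min\{1,(x/y^2)^{1/(2\gamma+1)}\},
$$

with $h^*(x,0)=1$. The bandwidth $h=h^*(x,y)$ balances a bias $yh^\gamma$ against a standard deviation $\sqrt{x/h}$, and it satisfies

$$
yh^\gamma\le\sqrt{x/h}\le\varphi(x,y)\le2\sqrt{x/h}. \tag{2.1}
$$

### 2.2 Two-Sample and Local Estimation

Split the sample into five folds of size $N=\lfloor n/5\rfloor$, and let $\mathbb P_j$ denote the average over fold $j$. We use a variant of the Dantzig selector (Candès and Tao, 2007; Chatterjee, Chen and Banerjee, 2014):

$$
\mathcal D_m(y,G,\epsilon)\in\arg\min\{|z|_1:\ |y-Gz|_{(m)}\le\epsilon\}.
$$

An infeasible program returns zero.

Let $c_0$ be a small constant. If $S>c_0$, set $\widehat\beta=0$. Otherwise put $w=\mathbf 1\{Q\ge t_1\}$ and

$$
\widehat\beta=\mathcal D_{2s}\big(\mathbb P_1[wXY],\ \mathbb P_1[wXX'],\ A\sqrt S\big).
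$$

**The two-sample estimator** makes no use of smoothness. For each of $w=\mathbf 1\{Q<t_0\}$ and $w=\mathbf 1\{Q\ge t_1\}$, let $y=\mathbb P_2[wXY]$, $G=\mathbb P_2[wXX']$, and $\widehat b=\mathcal D_{2s}(y,G,A\sqrt S)$. Adapting Javanmard and Montanari (2014), let $W$ have the smallest Frobenius norm subject to

$$
\|WG-I\|_{(2s)}\le A\sqrt S,\qquad \|WGW'\|_{(2s)}\le A. \tag{2.2}
$$

Put $\widetilde b=\widehat b+W(y-G\widehat b)$. Denote the results for the lower and upper regimes by $\widetilde b_-$ and $\widetilde b_+$, and define

$$
\widehat\delta^{\rm ts}=\mathcal D_k\big(\widetilde b_--\widetilde b_+,\ I,\ A(\sqrt K+S)\big).
$$

If $S>c_0$, set $\widetilde b_\pm=\widehat\delta^{\rm ts}=0$.

**The local estimator** uses one-sided kernels, as in Müller (1992). Fix a bounded function $\kappa$ supported on $[1,2]$, with $\int\kappa=1$ and $\int u^j\kappa(u)\,du=0$ for integers $1\le j<\gamma$. Define

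$$
w^\pm_{t,h}(q)=\frac1h\kappa\Big(\pm\frac{q-t}{h}\Big),\qquad \Sigma^\pm_{t,h}=\int w^\pm_{t,h}(q)\Sigma(q)\,dq .
$$

These weights vanish on $(t-h,t+h)$, so the threshold has to be located only to within one bandwidth. They also reproduce $\Pi_t(t)=\Sigma(t)$. We can therefore fix a small constant $\bar h$ such that, for $h\le2\bar h$ and $t$ within $\bar h$ of $\mathbb T$, the supports lie in $[0,1]$ and

$$
\|\Sigma^\pm_{t,h}-\Sigma(t)\|\le\min\{CRh^\gamma,\ 1/(16L)\}. \tag{2.3}
$$

On the grid $\mathbb T_h=h\mathbb Z\cap[t_0-h,t_1+h]$, the jump in (1.2) is measured by

$$
J_j(t,h)=\mathbb P_j\big[(w^-_{t,h}-w^+_{t,h})(Q)\,X(Y-X'\widehat\beta)\big].
$$

Take $h=\bar h\,h^*(K,R\sqrt S)$ and $\epsilon=\varphi(K,R\sqrt S)$. Let $\check t$ maximize $|J_2(t,h)|_{(k)}$ over $\mathbb T_h$. If the maximum is at most $A\epsilon$, set $\widehat\delta^{\rm loc}=0$. Otherwise set

$$
\widehat\delta^{\rm loc}=\mathcal D_k\big(J_2(\check t,2h),\ \mathbb P_2[w^-_{\check t,2h}(Q)XX'],\ A\epsilon\big).
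$$

### 2.3 Oracle Inequalities

Define

$$
\omega=\min\big\{\sqrt K+S,\ \varphi(K,R\sqrt S)\big\}.
$$

Let $\widehat\delta=\widehat\delta^{\rm ts}$ if the first term is the smaller, and $\widehat\delta=\widehat\delta^{\rm loc}$ otherwise.

**Theorem 1.** *With high probability over $\mathcal P$, the errors of both estimators belong to $\mathcal C_k$, and*

$$
|\widehat\delta^{\rm ts}-\delta_0|_2\lesssim\sqrt K+S,\qquad |\widehat\delta^{\rm loc}-\delta_0|_2\lesssim\varphi(K,R\sqrt S).
$$

*Moreover, $\mathcal R(\delta_0,\mathcal P)\asymp\mathcal R(\delta_0,\mathcal P^\circ)\asymp\omega$.*

Theorem 1 improves on the bound $\sqrt S$ given by the usual Lasso analysis. For $R\asymp1$ and $s\ell\le n$, the squared local rate is $k^{2\nu}s^{1-2\nu}\ell/n$. The effective sparsity is thus a weighted geometric mean of the sparsities of the effect and the baseline.

## 3. The Locally Debiased Estimator and Uniform Inference

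### 3.1 Constructing the Approximate Inverse

We need a bounded vector $u$ for which $\Sigma(t)u$ is close to $e_1$. The vector $\Sigma(t)^{-1}e_1$ may be dense, and we do not try to estimate it.

Let $h_u=\bar h\,h^*(K,R)$ and $\eta=\sqrt{h_u\ell/n}$. Index fold 4 by $i=1,\dots,N$. Starting from $M_0=0\in\mathbb R^p$, compute

$$
z_i=\sinh(\eta M_{i-1}),\qquad u_i=-2L\frac{z_i}{|z_i|_2},\qquad M_i=M_{i-1}+w^-_{t,h_u}(Q_i)X_iX_i'u_i-e_1. \tag{3.1}
$$

Here $\sinh$ acts coordinatewise and $0/0=0$. Put $\widehat u_t=N^{-1}\sum_iu_i$.

**Lemma 1.** *For each law in $\mathcal P$ and each $t$ within $\bar h$ of $\mathbb T$, we have $|\widehat u_t|_2\le2L$. With probability at least $1-n^{-2}$,*

$$
|(\Sigma(t)\widehat u_t-e_1)'v|\le C\varphi(K,R)\,|v|_2\qquad\text{for all }v\in\mathcal C_k .
$$

The recursion takes $O(np)$ operations. It is an approachability strategy in the sense of Blackwell (1956), with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) use sequentially chosen debiasing weights for adaptively collected data. The point of (3.1) is that positive definiteness alone identifies a direction that reduces the accumulated error.

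### 3.2 The Locally Debiased Estimator

Given a bandwidth $h\le\bar h$, estimate the threshold by

$$
\widehat\tau\in\arg\max_{t\in\mathbb T_h}\widehat\delta'J_3(t,h).
$$

With $w^\pm=w^\pm_{\widehat\tau,2h}(Q)$, define

$$
\widetilde\delta=\widehat\delta^{(1)}+\mathbb P_5\psi,\qquad
\psi=\widehat u_{\widehat\tau}'X\big\{w^-(Y-X'\widehat\beta-X'\widehat\delta)-w^+(Y-X'\widehat\beta)\big\}. \tag{3.2}
$$

The first coordinate stands for any prespecified coordinate. Since $\widehat\tau$ is independent of fold 5, no anchoring penalty is needed when $\delta_0=0$.

### 3.3 Minimax Rates

For $\lambda\ge1$, let

$$
r(\lambda)=\min\Big\{n^{-1/2}+S,\ \ \varphi(\lambda/n,R\sqrt S)+\varphi(K,R)\,\omega\Big\}.
$$

#### 3.3.1 Case I. No Threshold or a Fixed Threshold

**Theorem 2.** *We have*

$$
\mathcal R(\delta_0^{(1)},\mathcal P^\circ)\asymp r(1),\qquad
\mathcal R(\beta_0^{(1)},\mathcal P^\circ)\asymp\mathcal R(\beta_0^{(1)}+\delta_0^{(1)},\mathcal P^\circ)\asymp n^{-1/2}+S .
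$$

*The rate $r(1)$ is attained either by $\widetilde b_-^{(1)}-\widetilde b_+^{(1)}$ or by (3.2) with $h=\bar h\,h^*(1/n,R\sqrt S)$. The lower bounds hold even if $\tau_0$ is known and $(Y,X)$ is Gaussian given $Q$.*

The term $\varphi(1/n,R\sqrt S)$ is the error of a regression discontinuity problem whose Hölder constant the preliminary fit has reduced from $R$ to $R\sqrt S$. The term $\varphi(K,R)\omega$ is the product of the errors in Lemma 1 and Theorem 1. The theorem shows that neither term can be removed.

Multiplying out and using $K\le S\le1$ gives

$$
\varphi(K,R)\,\varphi(K,R\sqrt S)\lesssim\varphi(K^2,R\sqrt S). \tag{3.3}
$$

The following special cases are then obtained by substitution.

**Corollary 1.**

(i) *If $k\ell\lesssim\sqrt n$, then $r(1)\asymp n^{-1/2}+\min\{S,\ n^{-1/2}(nR^2S)^{1/(4\gamma+2)}\}$.*

(ii) *If $R=0$, then $r(1)\asymp n^{-1/2}+k\ell/n$ for every $s$.*

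(iii) *If $R\asymp1$ and $S=1$, then $r(1)\asymp n^{-\nu}+(k\ell/n)^{2\nu}$.*

Part (i) with $R\asymp1$ gives Table 1. It also shows how fragile root-$n$ inference is under a dense baseline: for $S=1$, it survives only if $R\lesssim n^{-1/2}$.

#### 3.3.2 Case II. Threshold Effects of Any Size

**Theorem 3.** *With $\Lambda=\log(e+nR^2S)$, we have $\mathcal R(\delta_0^{(1)},\mathcal P)\asymp r(\Lambda)$.*

If $\tau_0$ were known, setting $\widehat\tau=\tau_0$ in the proof of Theorem 2 would give the rate $r(1)$ for effects of every size. The factor $\Lambda$ is therefore the cost of not knowing the threshold. In the last row of Table 1, the rate becomes $(\log n/n)^{\nu}$ instead of $n^{-\nu}$.

### 3.4 Uniform Inference

Let $\widehat\sigma^2$ be the sample variance of $\psi$ on fold 5.

**Theorem 4.** *Suppose that $k\ell=o(\sqrt n)$. Compute (3.2) with $\widehat\delta=\widehat\delta^{\rm loc}$ and with a bandwidth $h\le\bar h$ such that*

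$$
nh/\log n\to\infty,\qquad nR^2S\,h^{2\gamma+1}\to0 .
$$

*Then, uniformly over the laws in $\mathcal P^\circ$ for which $E[U^2\mid X,Q]\ge1/L$,*

$$
\sup_{z\in\mathbb R}\Big|P\Big\{\frac{\sqrt N(\widetilde\delta-\delta_0^{(1)})}{\widehat\sigma}\le z\Big\}-\Phi(z)\Big|\to0,
$$

*and $\widehat\sigma/\sqrt N\asymp(nh)^{-1/2}$ with high probability.*

The interval $\widetilde\delta\pm z_{1-\alpha/2}\widehat\sigma/\sqrt N$ therefore has asymptotically exact coverage, with or without a threshold effect. Only $\delta_0$ has to be sparse. The length can be brought within any diverging factor of $\varphi(1/n,R\sqrt S)$, and it is of order $n^{-1/2}$ when $R=0$ and $h=\bar h$.

**Remark 1.** The procedure in Theorem 4 uses only tractable convex programs, grid scans, and (3.1). We do not claim that (2.2) can be solved in polynomial time.

**Remark 2.** The procedures use the bounds $s$, $k$ and $R$. For confidence intervals this cannot be avoided. The lower bound for $\delta_0^{(1)}$ in Theorem 2 compares mixtures with the single law that has $\beta_0=0$, $\delta_0=e_2$ and $\Sigma\equiv I$. Even under that law, any $1-\alpha$ interval valid over $\mathcal P^\circ$ has length at least $c\,r(1)$ with probability at least $1/4$.

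### 3.5 Testing for a Threshold Effect

**Proposition 1.** *Consider $H_0:\delta_0=0$ within $\mathcal P$. The test that rejects when $|\widehat\delta|_2>A\omega$ has size tending to zero. Its power tends to one uniformly over $|\delta_0|_2\ge C\omega$, for a sufficiently large $C$. For a sufficiently small $c$, the two worst-case error probabilities of any test against $|\delta_0|_2\ge c\omega$ sum to at least $3/4$.*

For a constant design the detection boundary is $\sqrt K$, in agreement with the sparse regime of Cho and Li (2025). If $R\asymp1$ and $S\gg\sqrt K$, the boundary is of strictly larger order. Smooth dependence between $X$ and $Q$ can therefore conceal an effect that would otherwise be detected.

## 4. Conclusion

When the design varies smoothly with the threshold variable, the slopes and their change pose different statistical problems. We have given matching upper and lower bounds for both, and normal confidence intervals for the change that remain valid when the slopes cannot be estimated.

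The results concern rates, and sample splitting gives up constant factors. Efficient constants, data-driven tuning, dependent data, and minimax rates when Assumption 3(ii) fails are left open.

# Appendix

Section S1 collects auxiliary lemmas. Section S2 proves Lemma 1, the upper bounds, and Theorem 4. Section S3 proves the lower bounds. Whenever a fold is used, we condition on the preceding folds.

## S1. Auxiliary Lemmas

**Lemma S.1.** *Let $h\le1$. Let $w$ be bounded by $C/h$ and vanish outside a set of measure at most $Ch$. Let $Z$ and $V$ be vectors of dimension at most $p$ whose unit projections are sub-Gaussian given $Q$, with a bounded constant. For unit vectors $a,b$, the variable $F=w(Q)(a'Z)(b'V)$ satisfies*

$$
E|F|^j\le j!\,C^jh^{1-j},\qquad j\ge1. \tag{S.1}
$$

*If $\mathbb P$ is the average over a fold, then:*

(i) *For $0<x\le nh$, $|(\mathbb P-E)F|\le C\sqrt{x/(nh)}$ with probability at least $1-2e^{-x}$.*

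(ii) *For $m\ell\le nh$, $\|(\mathbb P-E)[w(Q)ZV']\|_{(m)}\le C\sqrt{m\ell/(nh)}$ with probability at least $1-n^{-2}$.*

*Proof.* A product of two sub-Gaussian variables has $j$th absolute moment at most $j!C^j$. Conditioning on $Q$ gives (S.1). Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) then gives

$$
|(\mathbb P-E)F|\le C\big\{\sqrt{x/(nh)}+x/(nh)\big\}
$$

with probability at least $1-2e^{-x}$. This proves (i).

For (ii), take a $1/4$-net of the unit sphere on each support of size $\min(m,p)$. These nets have at most $(9p)^m$ points in total. The norm $\|\cdot\|_{(m)}$ is at most twice the maximum over pairs of net points. Apply the last display with $x=Cm\ell$ and take a union bound. ∎

**Lemma S.2.** *Every $v\in\mathcal C_m$ is a sum of $m$-sparse vectors whose Euclidean norms add up to at most $3|v|_2$.*

*Suppose further that $x$ is $m$-sparse, that $|y-Gx|_{(m)}\le\epsilon$, and that $\|G-\bar G\|_{(m)}\le\sigma/18$ for some $\bar G\succeq\sigma I$. Then $v=\mathcal D_m(y,G,\epsilon)-x$ belongs to $\mathcal C_m$, and $|v|_2\le12\epsilon/\sigma$.*

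*Proof.* Sort the entries of $v$ by decreasing magnitude and cut them into blocks of size $m$. The Euclidean norm of each block after the first is at most $m^{-1/2}$ times the $\ell_1$ norm of its predecessor. The norms therefore add up to at most $|v|_2+|v|_1/\sqrt m\le3|v|_2$.

For the second claim, $x$ is feasible, so $|x+v|_1\le|x|_1$. This implies $v\in\mathcal C_m$. Also $|Gv|_{(m)}\le2\epsilon$. The decomposition now gives

$$
\sigma|v|_2^2-9(\sigma/18)|v|_2^2\le v'Gv\le6\epsilon|v|_2 .\qquad∎
$$

Write $\Delta=\beta_0-\widehat\beta$. If $S\le c_0$, Lemmas S.1 and S.2, with $h=1$ and $m=2s$, show that with high probability

$$
|\Delta|_2\le C\sqrt S. \tag{S.2}
$$

If $S>c_0$, the same bound holds because $|\beta_0|_2\le L$. We work on the event (S.2) in the rest of Sections S1 and S2. The residual $Y-X'\widehat\beta$ is then sub-Gaussian given $Q$, with a bounded constant.

Call $t$ *near* if $|t-\tau_0|\le h$ and *far* if $|t-\tau_0|\ge2h$. The grid $\mathbb T_h$ has at most $1/h$ points and contains two consecutive near points. Of any two consecutive grid points, at least one is near or far. Let $\bar J(t,h)$ be the conditional mean of $J_j(t,h)$ for $j\ge2$.

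**Lemma S.3.** *At near and far points,*

$$
\big|\bar J(t,h)-\Sigma(t)\delta_0\mathbf 1\{t\text{ is near}\}\big|_2\le CR\sqrt S\,h^\gamma+\min\{CRh^\gamma,1/(8L)\}\,|\delta_0|_2 .
$$

*At every grid point, $|\bar J(t,h)|_2\le CR\sqrt S\,h^\gamma+C|\delta_0|_2$.*

*Proof.* By (1.2),

$$
\bar J(t,h)=(\Sigma^-_{t,h}-\Sigma^+_{t,h})\Delta+\int_0^{\tau_0}(w^-_{t,h}-w^+_{t,h})(q)\,\Sigma(q)\delta_0\,dq .
$$

The integral always has norm at most $C|\delta_0|_2$. At a near point it equals $\Sigma^-_{t,h}\delta_0$. At a far point it equals either zero or $(\Sigma^-_{t,h}-\Sigma^+_{t,h})\delta_0$. Apply (2.3) and (S.2). ∎

**Lemma S.4.** *Let $0<x\le nh$. Suppose that $|\widehat\delta-\delta_0|_2\le c|\delta_0|_2$ and $|\delta_0|_2\ge C\{R\sqrt S h^\gamma+\sqrt{x/(nh)}\}$, with $c$ sufficiently small and $C$ sufficiently large. Then $|\widehat\tau-\tau_0|<2h$ with conditional probability at least $1-2e^{-x}/h$.*

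*Proof.* The vector $a=\widehat\delta/|\widehat\delta|_2$ is within $2c$ of $\delta_0/|\delta_0|_2$. Hence $a'\Sigma(t)\delta_0\ge|\delta_0|_2/(2L)$ for all $t$.

Put $\epsilon=R\sqrt Sh^\gamma+\sqrt{x/(nh)}$. By Lemmas S.1(i) and S.3, with the stated probability,

$$
a'J_3(t,h)\ge\frac{3|\delta_0|_2}{8L}-C'\epsilon\ \text{ at near points},\qquad a'J_3(t,h)\le\frac{|\delta_0|_2}{8L}+C'\epsilon\ \text{ at far points}.
$$

If $C>8LC'$, no maximizer is far. ∎

## S2. Proofs of the Upper Bounds

### S2.1 Proof of the Upper Bounds in Theorem 1 and Proposition 1

*The two-sample estimator.* If $S>c_0$, the zero estimators have error at most $CS$. Suppose that $S\le c_0$, and let $b$ be the true coefficient vector of either regime. It is $2s$-sparse.

By Lemmas S.1 and S.2, $\widehat b-b\in\mathcal C_{2s}$ and $|\widehat b-b|_2\lesssim\sqrt S$ with high probability. Lemma S.1, applied to $X$ and $(EG)^{-1}X$, shows that $(EG)^{-1}$ is feasible in (2.2) with high probability. We have

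$$
\widetilde b-b=W\,\mathbb P_2[wXU]-(WG-I)(\widehat b-b).
$$

By (2.2) and the decomposition in Lemma S.2, the last term is $O(S)$ in the norm $|\cdot|_{(2s)}$.

The matrix $W$ depends only on the design. Given the design, and for a $k$-sparse unit vector $a$, the variable $a'W\mathbb P_2[wXU]$ is centered and sub-Gaussian. Its variance proxy is at most $Ca'WGW'a/n\le C/n$. Taking $a=e_1$, and then a union bound over a net, gives

$$
|\widetilde b^{(1)}-b^{(1)}|=O_P(n^{-1/2}+S),\qquad |\widetilde b-b|_{(k)}\lesssim\sqrt K+S. \tag{S.3}
$$

The first bound is uniform over $\mathcal P$, and the second holds with high probability. Lemma S.2 with $G=I$ gives the claim for $\widehat\delta^{\rm ts}$.

*The local estimator.* Let $h$ and $\epsilon$ be as in its definition. By (2.1), $\sqrt{K/h}+R\sqrt Sh^\gamma\lesssim\epsilon\le\varphi(K,L)\to0$. Thus Lemma S.1(ii) applies simultaneously at all points of $\mathbb T_h$, for both bandwidths $h$ and $2h$.

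Put $T(t)=|J_2(t,h)|_{(k)}$. Since $\delta_0$ is $k$-sparse, $|\Sigma(t)\delta_0|_{(k)}\ge|\delta_0|_2/L$. Lemma S.3 therefore gives, with high probability,

$$
\begin{aligned}
T(t)&\ge 7|\delta_0|_2/(8L)-C\epsilon&&\text{at near points},\\
T(t)&\le|\delta_0|_2/(8L)+C\epsilon&&\text{at far points},\\
T(t)&\le C(|\delta_0|_2+\epsilon)&&\text{at all points}.
\end{aligned}
$$

If $\max_tT(t)\le A\epsilon$, the first line gives $|\delta_0|_2\lesssim\epsilon$. The zero estimate then has the required error, and $-\delta_0\in\mathcal C_k$.

Otherwise the third line gives $|\delta_0|_2\ge(A/C-1)\epsilon$. For large $A$, the first two lines then force $|\check t-\tau_0|<2h$. Writing $w^\pm=w^\pm_{\check t,2h}(Q)$, we obtain

$$
J_2(\check t,2h)-\mathbb P_2[w^-XX']\,\delta_0=\mathbb P_2[(w^--w^+)X(U+X'\Delta)].
$$

By Lemma S.1(ii), (2.3) and (S.2), the right side is $O(\epsilon)$ in $|\cdot|_{(k)}$. Also $\mathbb P_2[w^-XX']$ is within $o(1)$, in $\|\cdot\|_{(k)}$, of $\Sigma^-_{\check t,2h}\succeq I/(2L)$. Lemma S.2 gives the claim for $\widehat\delta^{\rm loc}$.

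It follows that $|\widehat\delta-\delta_0|_2\lesssim\omega$ with high probability. This also proves the size and power claims of Proposition 1. ∎

### S2.2 Proof of Lemma 1

The norm bound is immediate. Write $h=h_u$, $G_i=w^-_{t,h}(Q_i)X_iX_i'$, and $\bar G=EG_i$. By (2.3), $\bar G\succeq I/(2L)$.

Given the past, the increment $D_i=G_iu_i-e_1$ has mean $\mu_i=\bar Gu_i-e_1$. The choice of $u_i$ ensures that

$$
z_i'\mu_i\le-|z_i|_2-z_i^{(1)}\le0. \tag{S.4}
$$

Each coordinate of $D_i$ satisfies (S.1) conditionally, and $\eta/h=\sqrt{\ell/(nh)}\to0$. Expanding the exponential gives

$$
E\big[e^{\pm\eta D_i^{(j)}}\mid\text{past}\big]\le1\pm\eta\mu_i^{(j)}+C\eta^2/h .
$$

Let $\Psi_i=\sum_{j}\cosh(\eta M_i^{(j)})$. Since $\eta^2/h=\ell/n$, the last display and (S.4) give

$$
E[\Psi_i\mid\text{past}]\le(1+C\ell/n)\Psi_{i-1}+\eta z_i'\mu_i\le(1+C\ell/n)\Psi_{i-1}.
$$

Thus $E\Psi_N\le pe^{C\ell}$. By Markov's inequality, $|M_N|_\infty\le C\ell/\eta$ with probability at least $1-n^{-2}/2$.

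The same calculation, with conditional mean zero, gives the same bound for $\sum_i(G_i-\bar G)u_i$. Subtracting this sum from $M_N$ and dividing by $N$ yields

$$
|\bar G\widehat u_t-e_1|_\infty\le\frac{C\ell}{n\eta}=C\sqrt{\frac{\ell}{nh}} .
$$

For $v\in\mathcal C_k$, Hölder's inequality and (2.3) now give

$$
|(\Sigma(t)\widehat u_t-e_1)'v|\le C\big(\sqrt{K/h}+Rh^\gamma\big)|v|_2 .
$$

The lemma follows from (2.1). ∎

### S2.3 Proof of the Upper Bounds in Theorem 2

The bounds of order $n^{-1/2}+S$ follow from (S.3). It remains to analyze (3.2). Let $h\le\bar h$ satisfy $nh/\log n\to\infty$ and $R\sqrt Sh^\gamma\to0$, and put $v=\widehat\delta-\delta_0$.

With high probability, $v\in\mathcal C_k$, $|v|_2=o(1)$, $|v|_2\lesssim\sqrt S$, and Lemma 1 holds at every point of $\mathbb T_h$. These statements are true both for the estimator $\widehat\delta$ of Section 2.3 and for $\widehat\delta^{\rm loc}$. On $\mathcal P^\circ$, Lemma S.4 with $x=2\log n$ shows that, with high probability,

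$$
\delta_0=0\quad\text{or}\quad|\widehat\tau-\tau_0|<2h. \tag{S.5}
$$

Write $u=\widehat u_{\widehat\tau}$ and $\Sigma^\pm=\Sigma^\pm_{\widehat\tau,2h}$. Under (S.5),

$$
\psi=u'X\{(w^--w^+)(U+X'\Delta)-w^-X'v\}.
$$

The conditional bias of $\widetilde\delta$ is therefore

$$
v^{(1)}+E\psi=u'(\Sigma^--\Sigma^+)\Delta-u'\{\Sigma^--\Sigma(\widehat\tau)\}v-\{\Sigma(\widehat\tau)u-e_1\}'v .
$$

By (2.3), (S.2) and Lemma 1,

$$
|v^{(1)}+E\psi|\lesssim R\sqrt S\,h^\gamma+\varphi(K,R)|v|_2. \tag{S.6}
$$

By (S.1), the conditional variance of $\widetilde\delta$ is at most $C/(nh)$.

The bandwidth $h=\bar h\,h^*(1/n,R\sqrt S)$ satisfies $nh\gtrsim n^{2\nu}$ and $R\sqrt Sh^\gamma\lesssim n^{-\nu}$, so the argument applies to it. Chebyshev's inequality, (2.1) and Theorem 1 bound the error by $C\{\varphi(1/n,R\sqrt S)+\varphi(K,R)\omega\}$, with probability at least $1-\alpha$. ∎

### S2.4 Proof of the Upper Bound in Theorem 3

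The bound $n^{-1/2}+S$ again follows from (S.3). For the other term, set

$$
h=\bar h\,h^*(\Lambda/n,R\sqrt S),\qquad \epsilon=\varphi(\Lambda/n,R\sqrt S).
$$

Since $1/h\le e^\Lambda/\bar h$, there is an $x\asymp\Lambda$ with $2e^{-x}/h\le\alpha/4$. By (2.1), $R\sqrt Sh^\gamma+\sqrt{x/(nh)}\lesssim\epsilon\to0$. Also $\epsilon\lesssim\sqrt S$, because $\Lambda/n\lesssim S$.

We work on the events of Theorem 1 and Lemma 1, and choose the estimator according to the size of $\widehat\delta$.

*Case (i): $|\widehat\delta|_2>A(\omega+\epsilon)$.* Report (3.2). For large $A$, Theorem 1 shows that the hypotheses of Lemma S.4 hold. Thus (S.5) fails with probability at most $\alpha/4$. By (S.6) and Chebyshev's inequality, the error is at most $C\{\epsilon+\varphi(K,R)\omega\}$ outside a further event of probability $\alpha/4$.

*Case (ii): $|\widehat\delta|_2\le A(\omega+\epsilon)$.* Here $|\delta_0|_2\lesssim\omega+\epsilon\lesssim\sqrt S$. Put $D(t)=\widehat u_t'J_5(t,h)$. Apply Lemma S.1(i), Lemma S.3, and Lemma 1 with $v=\delta_0$. With probability at least $1-\alpha/4$,

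$$
|D(t)-\delta_0^{(1)}|\le\epsilon'\ \text{ at near points},\qquad |D(t)|\le\epsilon'\ \text{ at far points},
$$

where $\epsilon'=C\{\epsilon+\varphi(K,R)\omega\}$.

For each pair of consecutive grid points, form $\operatorname{median}\{0,D(t),D(t+h)\}$. Report the median $D^*$ of largest absolute value.

To bound its error, suppose without loss of generality that $\delta_0^{(1)}\ge0$. Every pair contains a near or far point, so every median lies in $[-\epsilon',\delta_0^{(1)}+\epsilon']$. Some pair consists of two near points, so $|D^*|\ge\delta_0^{(1)}-\epsilon'$. If $D^*\ge0$, the error is at most $\epsilon'$. If $D^*<0$, then $\delta_0^{(1)}\le2\epsilon'$ and the error is at most $3\epsilon'$. ∎

### S2.5 Proof of Theorem 4

Condition on folds 1–4, on the high-probability event of Section S2.3. Let $\sigma^2$ be the conditional variance of $\psi$. Lemma 1 with $v=e_1$ gives $e_1'\Sigma(\widehat\tau)u\to1$, so $|u|_2\ge c$. Hence

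$$
\frac Ch\ge\sigma^2\ge E\operatorname{Var}(\psi\mid X,Q)\ge\frac{|u|_2^2}{L^2}\,E(w^--w^+)^2\ge\frac ch .
$$

By (S.1), $E|\psi|^3\le C/h^2$ and $E\psi^4\le C/h^3$. The Berry–Esseen bound for $\sqrt N(\mathbb P_5-E)\psi/\sigma$ is therefore $C(nh)^{-1/2}\to0$. Chebyshev's inequality gives $\widehat\sigma/\sigma\to1$ in probability.

Put $\rho=nR^2Sh^{2\gamma+1}$. By (S.6), Theorem 1 and (3.3), the standardized bias is at most

$$
C\sqrt{nh}\,\big\{R\sqrt Sh^\gamma+\varphi(K^2,R\sqrt S)\big\}\le C\big\{\rho^{1/2}+\sqrt nK+(nK^2)^\nu\rho^{1/2-\nu}\big\}\to0 .
$$

All these bounds are uniform over the class. ∎

## S3. Proofs of the Lower Bounds

In this section $\varepsilon>0$ is a small constant, and $C$ does not depend on it. Let $P_\varnothing$ be the law under which $Q$ is uniform and $(Y,X)\sim N(0,I_{p+1})$ independently of $Q$. It has $\beta_0=\delta_0=0$.

We construct mixtures of sample distributions that lie within total variation distance $1/4$ of $P_\varnothing^n$. The error probabilities of any test between the two then sum to at least $3/4>2\alpha$. Consequently, if a parameter vanishes under $P_\varnothing$ and has norm $d$ throughout the mixture, its minimax error is at least $d/2$.

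### S3.1 A Gaussian Family

Take two disjoint subsets of $\{3,\dots,p\}$, each of size $p'=\lfloor(p-2)/2\rfloor$. Put

$$
m_1=k-2,\qquad m_2=\min\{s-1,\lceil n/\ell\rceil\},
$$

so that $nK\le3m_1\ell$ and $nS\le3m_2\ell$. Let $\zeta$ equal $m_1^{-1/2}$ on a uniformly drawn $m_1$-subset of the first set, and zero elsewhere. Define $\xi$ independently in the same way, using $m_2$ and the second set.

Fix $\tau\in\mathbb T$, and let $H(q)=\mathbf 1\{q<\tau\}$ and $B=\varepsilon\sqrt S$. Write $x\odot y=xy'+yx'$. For numbers $d,f$ and functions $a_1,a_2,a_3$, all bounded by $\varepsilon$ in absolute value, set

$$
\beta_0=B\xi,\qquad \delta_0=de_1+f\zeta,\qquad \Sigma(q)=I+a_1(q)\,e_1\odot\xi+a_2(q)\,e_1\odot\zeta+a_3(q)\,\zeta\odot\xi .
$$

Let $\theta=\beta_0+H\delta_0$. Given $Q=q$, draw $X\sim N(0,\Sigma(q))$ and, independently, $U\sim N(0,1-\theta'\Sigma\theta)$.

For small $\varepsilon$, Assumption 1 holds. Assumption 2 holds if each $a_j$ has Hölder constant at most $C\varepsilon R$. Given $Q$, the response has variance one and $E[XY\mid Q]=g_1e_1+g_2\zeta+g_3\xi$, where

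$$
g_1=(d+a_2f)H+a_1B,\qquad g_2=(f+a_2d)H+a_3B,\qquad g_3=B+(a_1d+a_3f)H .
$$

**Lemma S.5.** *Suppose that*

$$
\int_0^1g_1^2\le\frac{C\varepsilon^2}{n},\qquad \int_0^1(a_2^2+g_2^2)\le C\varepsilon^2K,\qquad |a_1|,|a_3|\le\varepsilon\sqrt S. \tag{S.7}
$$

*For small $\varepsilon$, the mixture over $(\zeta,\xi)$ is within total variation distance $1/4$ of $P_\varnothing^n$.*

*Proof.* It suffices to show that the chi-squared divergence $\chi^2$ is at most $1/4$.

Given $Q=q$, the covariance of $(Y,X)$ is $I+V\Gamma(q)V'$. The orthonormal columns of $V$ are the $Y$ direction, $e_1$, $\zeta$ and $\xi$, and

$$
\Gamma=\begin{pmatrix}0&g_1&g_2&g_3\\ g_1&0&a_2&a_1\\ g_2&a_2&0&a_3\\ g_3&a_1&a_3&0\end{pmatrix}.
$$

Mark a second, independent draw from the prior with tildes. Then $V'\widetilde V=O=\operatorname{diag}(1,1,o_1,o_2)$, where $o_1=\zeta'\widetilde\zeta$ and $o_2=\xi'\widetilde\xi$ lie in $[0,1]$. Put $F=O^{1/2}\Gamma O^{1/2}$ and $\widetilde F=O^{1/2}\widetilde\Gamma O^{1/2}$. We allow $\widetilde\Gamma\ne\Gamma$ for later use.

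By Gaussian integration, the product of the two likelihood ratios for one observation has conditional mean, under $P_\varnothing$,

$$
\det(I-V\Gamma V'\widetilde V\widetilde\Gamma\widetilde V')^{-1/2}=\det(I_4-F\widetilde F)^{-1/2}\le1+\|F\|_{\rm F}\|\widetilde F\|_{\rm F}.
$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. The inequality holds because the absolute eigenvalues of $F\widetilde F$ sum to at most $\|F\|_{\rm F}\|\widetilde F\|_{\rm F}\le1/2$, and $(1-z)^{-1/2}\le1+z$ on $[0,1/2]$. Therefore

$$
1+\chi^2\le E\exp\Big\{n\int_0^1\|F\|_{\rm F}\|\widetilde F\|_{\rm F}\,dq\Big\}. \tag{S.8}
$$

The last condition in (S.7) gives $|g_3|\le3\varepsilon\sqrt S$, and hence

$$
\|F\|_{\rm F}^2\le2g_1^2+2(a_2^2+g_2^2)o_1+C\varepsilon^2So_2. \tag{S.9}
$$

The integer $Z_j=m_jo_j$ is the overlap of two random $m_j$-subsets. It satisfies $E\binom{Z_j}{i}\le(m_j^2/p')^i/i!$, so $Ee^{\lambda Z_j}\le\exp(m_j^2e^\lambda/p')$ for $\lambda\ge0$. Assumption 3(ii) gives $m_j^2/p'\le e^{-c\ell}$. For small $\varepsilon$, it follows that

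$$
E\exp\{C\varepsilon^2n(Ko_1+So_2)\}\le E\exp\{3C\varepsilon^2\ell(Z_1+Z_2)\}=1+o(1). \tag{S.10}
$$

In the present lemma $\widetilde F=F$. Thus (S.7)–(S.10) give $1+\chi^2\le e^{C\varepsilon^2}(1+o(1))\le5/4$. ∎

### S3.2 Proof of the Lower Bounds in Theorems 1 and 2 and Proposition 1

Fix an infinitely differentiable $\pi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$
\pi_h(q)=\pi\Big(\frac{q-\tau}{h}\Big),\qquad H_h=(1-\pi_h)H .
$$

The function $H_h$ is a smooth version of the step $H$. Both $\pi_h$ and $H_h$ have Hölder constant at most $Ch^{-\gamma}$, and both are constant on $[0,1]$ when $h=1$. If $h=h^*(x,y)<1$, then $\varphi(x,y)\le2yh^\gamma$. Together with (2.1), this gives two properties at $h=h^*(x,y)$:

$$
\varphi(x,y)^2\int_0^1\pi_h^2\le Cx,\qquad \varphi(x,y)\pi_h\ \text{and}\ \varphi(x,y)H_h\ \text{have Hölder constant at most }Cy. \tag{S.11}
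$$

In each step below, any of $d,f,a_1,a_2,a_3$ left unspecified is zero.

*Step 1: hiding one coordinate.* The choice $d=\varepsilon/\sqrt n$ satisfies (S.7). For a second choice, let $h=h^*(1/n,R\sqrt S)$ and

$$
d=\varepsilon^2\min\{S,\varphi(1/n,R\sqrt S)\},\qquad a_1=-dH_h/B .
$$

Then $|a_1|\le\varepsilon\sqrt S$ and $g_1=d\pi_hH$. By (S.11), $a_1$ has Hölder constant at most $C\varepsilon R$, and $\int g_1^2\le C\varepsilon^4/n$. Thus Assumption 2 and (S.7) hold.

*Step 2: hiding a sparse vector.* The choice $f=\varepsilon^2\sqrt K$ satisfies (S.7). For a second choice, let $h=h^*(K,R\sqrt S)$ and

$$
f=\varepsilon^2\min\{S,\varphi(K,R\sqrt S)\},\qquad a_3=-fH_h/B .
$$

Then $g_2=f\pi_hH$, and Assumption 2 and (S.7) follow as in Step 1. Keep the choice with the larger $f$. It satisfies

$$
\varepsilon^2\omega/2\le f=|\delta_0|_2\le\varepsilon^2\sqrt S .
$$

This proves the lower bound in Proposition 1, and the lower bound over $\mathcal P$ in Theorem 1.

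*Step 3: hiding one coordinate behind the hidden vector.* Keep $f$ and $a_3$ from Step 2. With the new bandwidth $h=h^*(K,R)$, add

$$
d=\varepsilon\min\{\varepsilon S,\ f\varphi(K,R)\},\qquad a_2=-d\pi_h/f,\qquad a_1=-dH_h/B .
$$

Now $g_1=d(1-\pi_h)H-dH_h=0$.

Since $d/f\le\varepsilon\varphi(K,R)$, (S.11) shows that $\int a_2^2\le C\varepsilon^2K$ and that $a_2$ has Hölder constant at most $C\varepsilon R$. The same Hölder bound holds for $a_1$, because $f\le B$. Also $|a_1|\le\varepsilon\sqrt S$, and $g_2$ differs from its value in Step 2 by at most $|a_2|$.

Thus Assumption 2 and (S.7) hold, with $d\ge\tfrac12\varepsilon^3\min\{S,\varphi(K,R)\omega\}$.

*Step 4: passing to $\mathcal P^\circ$.* We have

$$
r(1)\le n^{-1/2}+\min\{S,\varphi(1/n,R\sqrt S)\}+\min\{S,\varphi(K,R)\omega\}.
$$

Hence one of the constructions in Steps 1 and 3 has $d\ge c\,r(1)$.

Under $P_\varnothing$ and under each mixture, replace $Y$ by $Y+X^{(2)}H(Q)$. This fixed bijection preserves total variation distances and adds $e_2$ to $\delta_0$. The resulting laws have $|\delta_0|_0\le k$ and $1\le|\delta_0|_2\le2$, so they belong to $\mathcal P^\circ$. They share the threshold $\tau$. This proves the lower bounds for $\delta_0$ and $\delta_0^{(1)}$ over $\mathcal P^\circ$.

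*Step 5: the slopes.* This step is the construction of Cai and Guo (2017) in our notation. Replace $H$ by the constant one, so that $\beta_0=de_1+B\xi$ and $\delta_0=0$. The proof of Lemma S.5 is unchanged.

Take either $d=\varepsilon/\sqrt n$ with $a_1=0$, or $d=\varepsilon^2S$ with $a_1\equiv-d/B$. Both choices satisfy (S.7) and have a constant design. They give the lower bound $c(n^{-1/2}+S)$ for both slopes. ∎

### S3.3 Proof of the Lower Bound in Theorem 3

In view of Theorem 2, it suffices to prove the bound $c\min\{S,\varphi(\Lambda/n,R\sqrt S)\}$. We may assume that $nR^2S$ exceeds a large constant. Otherwise $\Lambda$ is bounded and $r(\Lambda)\asymp r(1)$.

Use the second construction of Step 1 with $\Lambda/n$ in place of $1/n$. Then

$$
h=\Big(\frac{\Lambda}{nR^2S}\Big)^{1/(2\gamma+1)},\qquad h\Lambda\le1,\qquad nd^2h\le4\varepsilon^4\Lambda .
$$

Draw $\tau$, independently of $\xi$, uniformly from a maximal set of points of $\mathbb T$ spaced $2h$ apart. There are at least $e^{c\Lambda}$ such points. Every resulting law belongs to $\mathcal P$ and has $\delta_0^{(1)}=d$.

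The function $g_1$ is bounded by $d$ and supported on $[\tau-2h,\tau)$. These supports are disjoint for different values of $\tau$. By (S.9), $\|F\|_{\rm F}\le\sqrt2|g_1|+z$ with $z=C\varepsilon\sqrt{So_2}$, and the same holds for $\widetilde F$. Therefore

$$
\int_0^1\|F\|_{\rm F}\|\widetilde F\|_{\rm F}\,dq\le4d^2h\,\mathbf 1\{\tau=\widetilde\tau\}+8d^2h^2+2z^2 .
$$

By (S.8) and (S.10),

$$
1+\chi^2\le\big(1+e^{(16\varepsilon^4-c)\Lambda}\big)\,e^{32\varepsilon^4}\,(1+o(1)).
$$

The right side is at most $5/4$ when $\varepsilon$ is small and $nR^2S$ is large. Hence $\mathcal R(\delta_0^{(1)},\mathcal P)\ge d/2$, as required. ∎
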